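\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\ran}{ran}
\renewcommand{\Re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}

\title{\bf On Semigroup Generation for Irregular Dissipative Differential-Algebraic Equations: A Proof by Telescoping Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the differential-algebraic equation $\frac{d}{dt}Ex=AQx$ on Hilbert spaces, where $E$ is bounded with closed range, $Q$ is an isomorphism and $Q^*E=E^*Q\ge0$. Alalabi, Bociu, Jacob and Morris proved that dissipativity, a kernel condition and a partial range condition give a contraction semigroup on the dynamic subspace. Their proof obtains the semigroup from the Lumer-Phillips theorem. We give a short proof that uses no generation theorem and no approximating semigroups. The solution is written down as an orthogonal series: one telescoping sum shows that it converges, and another that it solves the equation. The argument also covers their theorem on constrained subspaces, where the kernel hypothesis turns out to be redundant. Their $E$-radiality results follow when the algebraic component depends boundedly on the dynamic one.
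\end{abstract}

\section{Introduction}

When an evolution equation is coupled to a constraint or an equilibrium relation, the result is a differential-algebraic equation (DAE). Many dissipative models of this kind take the form
\begin{equation}\label{dae}
\frac{d}{dt}Ex(t)=AQx(t),\qquad t\ge0,
\end{equation}
where $E$ may have a kernel and $\langle Ex,Qx\rangle$ is the energy; see \cite{MZ} for examples. The system is called \emph{irregular} if $sE-AQ$ is not boundedly invertible for any $s\in\mathbb C$.

Regular systems have been treated through radiality \cite{SF,JM}, pseudo-resolvents \cite{GR} and dissipative Hamiltonian structure \cite{MZ}. Showalter \cite[Chapter 5]{Sh} allows irregular systems with $Q=I$. Alalabi, Bociu, Jacob and Morris \cite[Theorem 3]{ABJM} consider an isomorphism $Q$, with $\ran E$ closed and $Q^*E=E^*Q\ge0$. They show that dissipativity, a kernel condition and the inclusion $\ran E\subseteq\ran(E-AQ)$ make a reduced operator the generator of a contraction semigroup.

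The proof in \cite{ABJM} verifies the hypotheses of the Lumer-Phillips theorem \cite{LP}. That citation carries all of the analysis. Indeed, for $E=Q=I$ the result to be proved \emph{is} the generation half of the Lumer-Phillips theorem in Hilbert space. Written out in full, the proof passes through the Hille-Yosida theorem and a limit of approximating semigroups \cite{Yo}, \cite[Section II.3]{EN}.

Our objective is to remove this chain of results. Solving the single equation $(E-AQ)x=Ey$ splits each dynamic state as $y=Ry+Ky$, where $Ry$ is the dynamic component of $x$. Dissipativity says that the inner product of the two summands has nonnegative real part. The semigroup is then
\[
T(t)y=\sum_{n=0}^\infty L_n(t)\,RK^ny,
\]
where $L_n$ is the $n$th Laguerre polynomial and the series converges in a weighted $L^2$ space.

The formula itself is known. Abadias and Miana \cite[Theorem 4.1]{AM} derive it for a given bounded semigroup and $y$ in the domain of its generator. Related series underlie the Cayley transform method of Arov and Gavrilyuk \cite{AG}, and of Gavrilyuk and Makarov for positive definite and strongly positive operators \cite{GM94,GM96}. The contribution here is to use the series to prove that the semigroup exists, with dissipativity as the only estimate. We are not aware of an earlier proof of the generation theorem along these lines.

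Section \ref{sec:main} contains the complete proof and compares it with the existing one. Section \ref{sec:radial} derives $E$-radiality under a bounded reconstruction assumption, and Section \ref{sec:constrained} treats constrained dynamic subspaces.

\medskip
\noindent\textit{Notation.} All Hilbert spaces are complex. We write $\cL(X,Y)$ for the bounded linear operators from $X$ to $Y$. Semigroups are strongly continuous, and vector-valued integrals are Bochner integrals.

\section{Wellposedness by an Orthogonal Series}\label{sec:main}

Throughout the paper, $\cX$ and $\cZ$ are Hilbert spaces, $A:D(A)\subset\cZ\to\cZ$ is linear, and $E,Q\in\cL(\cX,\cZ)$ satisfy
\begin{equation}\label{structure}
Q\text{ is an isomorphism},\qquad \ran E\text{ is closed},\qquad Q^*E=E^*Q\ge0 .
\end{equation}
We use the spaces of \cite{ABJM}. The self-adjoint operator $Q^*E$ has closed range $\cX_1:=\ran(Q^*E)$ and kernel $\cX_2:=\ker E=\cX_1^\perp$. Its restriction $\widetilde E$ to $\cX_1$ is therefore positive and boundedly invertible. We give $\cX_1$ the equivalent inner product $(x,y):=\langle x,\widetilde Ey\rangle_{\cX}$, with norm $\|\cdot\|$. Let $P$ be the orthogonal projection of $\cX$ onto $\cX_1$, and set
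\[
D:=\{x\in D(AQ):Q^*AQx\in\cX_1\},\qquad B:=\widetilde E^{-1}Q^*AQ:D\to\cX_1 .
\]
By these definitions,
\begin{equation}\label{power}
(Bx,Px)=\langle Q^*AQx,x\rangle_{\cX},\qquad x\in D.
\end{equation}
For $x\in D(AQ)$ and $y\in\cX_1$, applying the isomorphism $Q^*$ shows that
\begin{equation}\label{solve}
(E-AQ)x=Ey\quad\Longleftrightarrow\quad x\in D\ \text{ and }\ Px-Bx=y .
\end{equation}

We also need the classical fact that the Laguerre polynomials
\begin{equation}\label{laguerre}
L_0:=1,\qquad L_{n+1}(t):=L_n(t)-\int_0^tL_n(\tau)\,d\tau
\end{equation}
are orthonormal for the measure $e^{-t}dt$ on $(0,\infty)$. To verify it, let $f,g$ be real polynomials with primitives $F,G$ vanishing at $0$. The functions
\[
e^{-t}\bigl(fg-(f-F)(g-G)\bigr)=(e^{-t}FG)',\qquad e^{-t}(f-F)=(e^{-t}F)'
\]
both have integral zero. Hence $\int_0^\infty L_nL_{n+k}\,e^{-t}dt=\int_0^\infty L_k\,e^{-t}dt=\delta_{k0}$ for $n,k\ge0$.

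The semigroup is constructed in the following proposition.

\begin{proposition}\label{prop:series}
Let $H$ be a Hilbert space and let $R,K:H\to H$ be linear maps. Suppose that $R$ is injective and
\begin{equation}\label{acute}
R+K=I,\qquad \Re(Ky,Ry)\ge0\quad\text{for all }y\in H .
\end{equation}
Then the operator $Ry\mapsto-Ky$, with domain $\ran R$, generates a contraction semigroup $T$ on $H$. For each $y\in H$, the orbit $T(\cdot)y$ is the sum in $L^2((0,\infty),e^{-t}dt;H)$ of the series
\begin{equation}\label{series}
u_y:=\sum_{n=0}^\infty L_n\,RK^ny .
\end{equation}
\end{proposition}

\begin{proof}
Expanding $\|Ry+Ky\|^2$ gives
\begin{equation}\label{firm}
\|Ry\|^2\le\|y\|^2-\|Ky\|^2 .
\end{equation}
Thus $R$ and $K=I-R$ are commuting bounded operators. The range of $R$ is dense, since $y\perp\ran R$ implies $\|Ry\|^2\le\Re(y,Ry)=0$ and so $y=0$. We study the equation
\begin{equation}\label{integral}
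Ru(t)+K\int_0^tu(\tau)\,d\tau=Ry\qquad\text{for almost all }t\ge0 .
\end{equation}

\emph{Existence.} Applying \eqref{firm} to $K^ny$ and summing gives $\sum_n\|RK^ny\|^2\le\|y\|^2$. The orthogonal series \eqref{series} therefore converges, and it can be integrated termwise on bounded intervals. By \eqref{laguerre}, the left side of \eqref{integral} for $u=u_y$ is
\[
u_y-K\Bigl(u_y-\int_0^{\,\cdot}u_y\Bigr)
=\sum_{n=0}^\infty L_n\,RK^ny-\sum_{n=0}^\infty L_{n+1}\,RK^{n+1}y=Ry .
\]

\emph{Uniqueness and contractivity.} Let $u$ be a locally integrable solution of \eqref{integral}. Then $Ru$ agrees almost everywhere with the locally absolutely continuous function $v(t):=Ry-K\int_0^tu$, and
\[
\frac{d}{dt}\|v\|^2=-2\Re(Ku,Ru)\le0\quad\text{a.e.},\qquad\text{so}\qquad\|v(t)\|\le\|Ry\| .
\]
As $R$ is injective, the case $y=0$ shows that solutions are unique. Since $u_{Ry}=Ru_y$, the case $u=u_y$ shows that $z\mapsto u_z$ is a linear contraction from $\ran R$ into the bounded continuous functions $[0,\infty)\to H$ with the supremum norm. Denote its continuous extension to $H$ by $y\mapsto T(\cdot)y$. Equation \eqref{integral} is preserved under uniform limits, so $T(\cdot)y$ satisfies it for every $t\ge0$. By uniqueness $T(\cdot)y=u_y$, and hence $T(t)R=RT(t)$.

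\emph{Semigroup law and generator.} Setting $t=0$ in \eqref{integral} gives $T(0)=I$. Subtracting \eqref{integral} at time $s$ from \eqref{integral} at time $t+s$ shows that $T(\cdot+s)y$ is the solution with datum $T(s)y$. Thus $T(t+s)=T(t)T(s)$, and $T$ is a contraction semigroup. Let $G$ be its generator, and write \eqref{integral} as
\[
\frac{T(t)Ry-Ry}{t}=R\,\frac{T(t)y-y}{t}=-K\,\frac1t\int_0^tT(\tau)y\,d\tau .
\]
As $t\downarrow0$ the right side tends to $-Ky$. The left side gives $Ry\in D(G)$ and $GRy=-Ky$. If $y\in D(G)$, the middle term gives $RGy=-Ky$, so that $y=R(y-Gy)\in\ran R$.
\end{proof}

We can now prove the main theorem of \cite{ABJM}. Writing $x=x_1+x_2$ with $x_i\in\cX_i$ shows that the operator $A_r$ below is the reduced operator defined there.

\begin{theorem}[{\cite[Theorem 3]{ABJM}}]\label{thm:main}
Let \eqref{structure} hold, and suppose that
\begin{enumerate}
\item $\Re\langle Q^*AQx,x\rangle_{\cX}\le0$ for all $x\in D$;
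\item $\cX_2\cap D=\{0\}$;
\item $\ran E\subseteq\ran(E-AQ)$.
\end{enumerate}
Then
\[
D(A_r):=PD,\qquad A_rPx:=\widetilde E^{-1}Q^*AQx,\quad x\in D,
\]
defines an operator that generates a contraction semigroup on $(\cX_1,(\cdot,\cdot))$.
\end{theorem}

\begin{proof}
By \eqref{power} and \eqref{solve}, the three assumptions say that $\Re(Bx,Px)\le0$ on $D$, that $P$ is injective on $D$, and that $P-B:D\to\cX_1$ is surjective. The first two make $P-B$ injective, because $Px=Bx$ forces $\|Px\|^2\le0$. Proposition \ref{prop:series} now applies to
\[
R:=P(P-B)^{-1},\qquad K:=-B(P-B)^{-1},
\]
and its generator $Ry\mapsto-Ky$ is $Px\mapsto Bx$.
\end{proof}

\begin{rem}
The short verification above has the same content as the one in \cite{ABJM}. The simplification lies in the construction of the semigroup, which \cite{ABJM} imports. The standard construction \cite[Section II.3]{EN} has the following steps:
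\begin{enumerate}
\item[(a)] extend the surjectivity of $sI-A_r$ from $s=1$ to all $s>0$, with a resolvent bound;
\item[(b)] show that $s(sI-A_r)^{-1}\to I$ strongly, so that the Yosida approximants converge on $D(A_r)$;
\item[(c)] exponentiate the approximants and bound the exponentials uniformly;
\item[(d)] compare two such exponentials to show that they form a Cauchy family.
\end{enumerate}
None of these occurs above. They are replaced by the two telescoping sums and the derivative of $\|v\|^2$. Both routes also need density of the domain, an extension by density and an identification of the generator. The alternative construction from the Cayley transform \cite[Chapter III]{SNF} relies on a functional calculus obtained from unitary dilations, which is not needed either. Our argument uses orthogonality, so unlike Yosida's it is confined to Hilbert spaces, the setting of Theorem \ref{thm:main}.
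\end{rem}

\begin{rem}
The individual ingredients are familiar. Inequality \eqref{firm} is the firm nonexpansiveness of a resolvent, and summing it along an iteration is standard for the proximal point algorithm \cite{Ro}. The recursion \eqref{laguerre} is the Laguerre shift \cite{RR}. Equation \eqref{integral} is an integrated analogue of the pseudo-resolvent equation used for regular DAEs in \cite[Section 3]{GR}. The density argument is classical and also appears in the proof of \cite[Theorem 19]{ABJM}. Deducing the semigroup law from uniqueness is likewise classical.
\end{rem}

\begin{example}
Take the irregular system of \cite[Example 8]{ABJM}, in which $\cX=\cZ=\ell^2\times\ell^2$, $Q=I$, $E(p,q)=(p,0)$ and $A(p,q)=(-p,(-q_n/n)_n)$. Here $D=\cX_1=\ell^2\times\{0\}$ and $B=-I$. Thus $R=K=\frac12I$, and \eqref{series} is the classical expansion $e^{-t}y=\sum_n2^{-n-1}L_n(t)y$.
\end{example}

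\section{\texorpdfstring{$E$}{E}-radiality}\label{sec:radial}

We recall the following notion from \cite{SF}, in the form used in \cite{ABJM}.

\begin{defn}
Let $\cX_c,\cZ_c$ be Hilbert spaces and $E\in\cL(\cX_c,\cZ_c)$. A closed, densely defined operator $A_c:D(A_c)\subset\cX_c\to\cZ_c$ is \emph{$E$-radial} if $sE-A_c$ is boundedly invertible for all $s>0$ and there is a constant $M$ such that
\[
\bigl\|\bigl((sE-A_c)^{-1}E\bigr)^n\bigr\|\le Ms^{-n},\qquad
\bigl\|\bigl(E(sE-A_c)^{-1}\bigr)^n\bigr\|\le Ms^{-n},\qquad s>0,\ n\in\mathbb N .
\]
\end{defn}

The next result contains \cite[Theorem 16]{ABJM}, where $Q=I$ and $E=P$. The similarity argument is taken from \cite{ABJM}. We read off the resolvent bound from \eqref{acute}, without using the semigroup.

\begin{theorem}\label{thm:radial}
Let the hypotheses of Theorem \ref{thm:main} hold. Suppose that some $A_a\in\cL(\cX_1,\cX_2)$ satisfies $x=Px+A_aPx$ for all $x\in D$. Then $\cX_c:=(I+A_a)\cX_1$ and $\cZ_c:=E\cX_1$ are closed subspaces, and $A_c:=AQ|_D$ is closed, densely defined and $E$-radial from $\cX_c$ to $\cZ_c$.
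\end{theorem}

\begin{proof}
Let $R,K$ be as in the proof of Theorem \ref{thm:main}. By \eqref{acute}, $\|R-K\|\le1$. For $s>0$ the operator
\[
(sI-A_r)R=sR+K=\frac{s+1}{2}\Bigl(I+\frac{s-1}{s+1}(R-K)\Bigr)
\]
is therefore invertible, so $sI-A_r$ is surjective. Dissipativity gives $\|(sI-A_r)z\|\ge s\|z\|$. Hence $\|(sI-A_r)^{-1}\|\le1/s$. In particular $A_r$ is closed, and its domain $\ran R$ is dense.

The maps $J:=I+A_a:\cX_1\to\cX_c$ and $E_1:=E|_{\cX_1}:\cX_1\to\cZ_c$ have bounded inverses, given by $P$ and $\widetilde E^{-1}Q^*$. Thus $\cX_c$ and $\cZ_c$ are closed. We have $D=JD(A_r)$, and $AQx=EBx$ on $D$. Consequently $E|_{\cX_c}=E_1J^{-1}$ and $A_c=E_1A_rJ^{-1}$. It follows that $A_c$ is closed and densely defined, that $sE-A_c$ is boundedly invertible, and that
\[
\bigl((sE-A_c)^{-1}E\bigr)^n=J(sI-A_r)^{-n}J^{-1},\qquad
\bigl(E(sE-A_c)^{-1}\bigr)^n=E_1(sI-A_r)^{-n}E_1^{-1}.
\]
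These identities give both estimates.
\end{proof}

\section{Constrained Dynamic Subspaces}\label{sec:constrained}

Hidden constraints may confine the dynamics to a proper subspace of $\cX_1$. Following \cite[Section 4]{ABJM}, let $\cX_0$ be the closure of $PD$ in $\cX_1$. Put
\[
D_0:=\{x\in D:Bx\in\cX_0\}.
\]
In this notation, the second hypothesis of \cite[Theorem 19]{ABJM} reads
\begin{equation}\label{kernel}
x\in D_0,\quad Px=0\qquad\Longrightarrow\qquad Bx=0 .
\end{equation}
We prove that theorem without assuming \eqref{kernel}. The condition holds automatically, by the known fact that the multivalued part of a dissipative relation is orthogonal to its domain (compare \cite[Proposition 3.3]{RS}). The short argument is included below.

\begin{theorem}\label{thm:constrained}
Let \eqref{structure} hold. Suppose that $\Re\langle Q^*AQx,x\rangle_{\cX}\le0$ for all $x\in D$ and that $E\cX_0\subseteq\ran(E-AQ)$. Then \eqref{kernel} holds, and
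\[
D(A_0):=PD_0,\qquad A_0Px:=\widetilde E^{-1}Q^*AQx,\quad x\in D_0,
\]
defines an operator that generates a contraction semigroup on $(\cX_0,(\cdot,\cdot))$.
\end{theorem}

\begin{proof}
Let $x\in D_0$ with $Px=0$. For $w\in D$ and $c\in\mathbb C$, dissipativity at $w+cx$ and \eqref{power} give
\[
\Re(Bw,Pw)+\Re(cBx,Pw)\le0 .
\]
Since $c$ is arbitrary, $(Bx,Pw)=0$. Thus $Bx\in\cX_0$ is orthogonal to $\cX_0$, which proves \eqref{kernel}.

By \eqref{solve}, each $y\in\cX_0$ equals $Px-Bx$ for some $x\in D$, and $x\in D_0$ because $Bx=Px-y\in\cX_0$. So $P-B$ maps $D_0$ onto $\cX_0$. If $Px-Bx=0$, dissipativity gives $Px=Bx=0$. Hence
\[
R(Px-Bx):=Px,\qquad K(Px-Bx):=-Bx,\qquad x\in D_0,
\]
define linear maps on $\cX_0$. They satisfy \eqref{acute}, and $R$ is injective by \eqref{kernel}. Proposition \ref{prop:series} completes the proof.
\end{proof}

We also recover \cite[Theorem 20]{ABJM}.

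\begin{cor}
Let the hypotheses of Theorem \ref{thm:constrained} hold. Suppose that some $A_a\in\cL(\cX_0,\cX_2)$ satisfies $x=Px+A_aPx$ for all $x\in D$. Then $AQ|_{D_0}$ is $E$-radial from $(I+A_a)\cX_0$ to $E\cX_0$.
\end{cor}

\begin{proof}
Repeat the proof of Theorem \ref{thm:radial} with $\cX_0,D_0,A_0$ in place of $\cX_1,D,A_r$, using the maps $R,K$ from the proof of Theorem \ref{thm:constrained}.
\end{proof}

\section{Conclusion}

Under the structural assumptions \eqref{structure}, both generation theorems of \cite{ABJM} come from a splitting $I=R+K$ with $R$ injective and $\Re(Ky,Ry)\ge0$. This inequality makes the Laguerre series \eqref{series} converge, and it also gives uniqueness and contractivity. The construction uses the pencil $sE-AQ$ only at $s=1$ and only with right-hand sides in $\ran E$, so irregularity causes no additional work.

\end{document}
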